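# Dimension, Size and Complexity of Certificates for Unique Sink Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unique sink orientation (USO) directs the edges of a hypercube so that exactly one vertex of every face is a sink. A *$k$-certificate* is a set of $k$ vertex evaluations that agrees with no USO and is minimal with this property. It is *reduced* if no coordinate is constant on its vertices or on their outmaps. Marques classified the reduced $4$-certificates, showed that they have dimension $3$, and asked whether the dimension is bounded for every $k$.

We prove that every reduced $k$-certificate has dimension less than $\binom k2$. This order is optimal: the largest dimension of a reduced certificate with at most $k$ vertices is $\Theta(k^2)$. We also show that for $n\ge4$ the $n$-cube has a certificate with at least $2^{n-2}$ vertices. Finally, deciding whether a list of $k$ vertex evaluations agrees with some USO takes linear time for fixed $k$, but is NEXP-complete when $k$ is part of the input. In particular, the general problem is not in coNP.

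## 1 Introduction

Linear programs and P-matrix linear complementarity problems can be solved by locating the sink of an oriented hypercube in which every face has exactly one sink. These *unique sink orientations* go back to Stickney and Watson [13], and Szabó and Welzl [14] began their study as combinatorial objects. An algorithm accesses the orientation through *vertex evaluations*, each of which reveals the directions of the edges at one vertex. Superpolynomially many evaluations are needed to find the sink [2].

If the input is not promised to be a USO, the algorithm may return a violation instead [7]. The usual violation is a *clash*, which involves two vertices. However, a set of evaluations can be incompatible with every USO without containing a clash. This is the reason why an algorithm for the promise problem need not solve the non-promise problem.

Marques [9] called the minimal incompatible sets *certificates*. Schurr [11] had shown that none has three vertices. Marques constructed a certificate with $n+1$ vertices in each dimension $n\ge3$. His main theorem classifies the certificates with four vertices: once the non-spanned and projectable dimensions are removed, they lie in the $3$-cube. He left three questions open. Is the remaining dimension bounded for every number of vertices? Are the certificates in a given dimension always small? Is it in coNP to decide whether a partial outmap can be completed?

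For the last problem, with the input given by a circuit, he observed coNP-hardness. Borzechowski and Weber [5] proved PSPACE-hardness of the variant in which the circuit prescribes individual edges. Related objects are non-extendible cube packings [6] and uncompletable product bases [3]. We answer all three questions.

In Section 2, we give the definitions and translate partial outmaps into packings of cubes.

In Section 3, we extend the dimension bound of Marques from four vertices to any number: a reduced $k$-certificate has dimension at most $\binom k2-1$ (Theorem 9). The method also recovers his classification and shows that every reduced $5$-certificate has dimension $4$.

In Section 4, we encode constraints on Boolean functions as partial outmaps, at a cost of two vertices per constraint and four per function.

In Section 5, we construct reduced certificates with at most $k$ vertices and dimension $\Omega(k^2)$, matching the upper bound (Theorem 17). We also construct certificates that contain at least a quarter of the vertices of the $n$-cube, for each $n\ge4$ (Theorem 18). The examples in [9] give only linear bounds for both quantities.

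Finally, in Section 6, we show that completability can be decided in linear time for a fixed number of listed vertices (Corollary 19). In general it is NEXP-complete, even if the known vertices are listed explicitly (Theorem 21).

## 2 Preliminaries

### 2.1 Unique Sink Orientations and Certificates

We write $[n]=\{1,\dots,n\}$, and $e_i$ is the $i$th unit vector. An *outmap* is a function $s\colon\{0,1\}^n\to\{0,1\}^n$, where $s(u)_i=1$ means that the $i$-edge at $u$ is outgoing. Distinct vertices $u,v$ *clash* if there is no $i$ with $u_i\ne v_i$ and $s(u)_i\ne s(v)_i$. An outmap describes a USO if and only if it has no clash [14, Lemma 2.3].

A *partial outmap* is defined only on a set of *known vertices*. It is *completable* if it is a restriction of the outmap of a USO.

**Definition 1 (Certificate [9]).** A *$k$-certificate* is a non-completable partial outmap with $k$ known vertices, all of whose proper restrictions are completable.

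Every non-completable partial outmap contains a certificate.

**Definition 2 (Reduced Certificate).** A dimension $i$ is *non-spanned* if $u_i$ is the same for all known vertices $u$, and *projectable* if $s(u)_i$ is the same for all of them [9]. In either case we call it *idle*. The other dimensions are *active*. A certificate is *reduced* if all its dimensions are active.

A certificate containing a clash consists of that clash alone, and has no active dimension. Hence reduced certificates are clash-free.

### 2.2 Packings and Tilings

We use the correspondence between USOs and periodic cube tilings [11, 4], in the notation of polybox codes [8]. Consider four subsets of $\mathbb Z_4$, called *letters*:
$$a=\{3,0\},\qquad a'=\{1,2\},\qquad b=\{0,1\},\qquad b'=\{2,3\}.$$
A prime denotes complementation. The two *classes* of letters are $\mathcal A=\{a,a'\}$ and $\mathcal B=\{b,b'\}$. Letters of different classes share exactly one point.

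A *word* of length $n$ is identified with the product of its letters, which is a subset of $\mathbb Z_4^n$. Two words are *orthogonal* if they are disjoint, that is, if their letters are complementary in some dimension. Otherwise they *meet*. Juxtaposition denotes concatenation.

**Definition 3 (Packing and Tiling).** A *packing* is a set of pairwise orthogonal words. A *tiling* is a packing that covers $\mathbb Z_4^n$, or equivalently has $2^n$ words. Its words are called *tiles*.

Represent a known vertex $u$ by the word whose $i$th letter is $a$, $a'$, $b$ or $b'$ according as $(u_i,s(u)_i)$ is $(0,0)$, $(1,1)$, $(0,1)$ or $(1,0)$. Two distinct vertices clash exactly when their words meet. Thus clash-free partial outmaps are packings, USOs are tilings, and a packing is completable exactly when it is contained in a tiling.

A dimension is active exactly when two complementary letters occur in it. We call it *full* if all four letters occur. We may *rename* the letters in any dimension by a permutation that respects complementation, since such a permutation comes from a symmetry of the $4$-cycle.

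### 2.3 Construction Techniques

The following standard operations are immediate from Definition 3.

**Observation 4.**

1. *Lattices.* Choose a class for each dimension. The words with these classes form a tiling, called a *lattice*.
2. *Products.* If $T$ is a tiling of $\mathbb Z_4^n$, and $S_\tau$ is a tiling of $\mathbb Z_4^m$ for each $\tau\in T$, then $\{\tau\sigma:\tau\in T,\ \sigma\in S_\tau\}$ is a tiling.
3. *Retiling.* Any set of tiles can be replaced by a packing with the same union.
4. *Slices.* Fix a point of $\mathbb Z_4$ in each of some dimensions. Keep the tiles whose letters contain these points, and delete these dimensions. The result is a tiling.

In particular, each axis-parallel *line* of $\mathbb Z_4^n$ is tiled by two complementary letters. We call their class the *class of the line*. Parallel lines that meet a common tile have the same class.

The next lemma combines two lemmas of [9].

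**Lemma 5 (Idle Dimensions).** *Deleting an idle dimension from a packing $P$ gives a packing of the same size, which is completable if and only if $P$ is.*

*Proof.* No pair of words is complementary in the idle dimension $i$, so orthogonality is preserved. The letters of $P$ in dimension $i$ have a common point. Slicing a completion of $P$ at this point completes the shorter packing. Conversely, take the product of a completion of the shorter packing with one-dimensional tilings, using $\{w_i,w_i'\}$ over the tile that comes from $w\in P$. ∎

Consequently, deleting all idle dimensions of a clash-free $k$-certificate gives a reduced $k$-certificate.

## 3 Upper Bound on the Dimension

We first assemble a completion from completions of subsets. A similar principle is known for product states that can be distinguished by local measurements [3].

**Lemma 6 (Splitting).** *Let $P$ be a packing and let $\Lambda$ be a lattice on a set $J$ of dimensions. Write $w=w_J\bar w$ for $w\in P$, and put*
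$$P_\lambda=\{w\in P: w_J\text{ meets }\lambda\}\qquad(\lambda\in\Lambda).$$
*Suppose that, for every $\lambda$, the words $\bar w$ with $w\in P_\lambda$ are pairwise orthogonal and form a completable packing. Then $P$ is completable.*

*Proof.* Take the product of $\Lambda$ with these completions. For each $w\in P$, it contains all tiles $\lambda\bar w$ such that $\lambda$ meets $w_J$. These sets of tiles are disjoint for different $w$.

The union of the set belonging to $w$ is obtained from $w$ by replacing its letter with $\mathbb Z_4$ in each dimension of $J$ where $w$ and $\Lambda$ have different classes. Retile this union using the classes of $w$. After doing so for every $w$, the tiling contains $P$. ∎

**Lemma 7.** *Let $P$ be a clash-free certificate and let $J$ be a nonempty set of active dimensions. Choose a class $\gamma_j$ for each $j\in J$. Then some pair of words is complementary in a dimension of $J$, but in no dimension $j\in J$ is it complementary with class $\gamma_j$.*

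*Proof.* Let $\Lambda$ be the lattice with the chosen classes. No two words of $P_\lambda$ are complementary with class $\gamma_j$ in dimension $j$, because neither has the letter $\lambda_j'$ there.

If the lemma were false, all dimensions of $J$ would therefore be idle for each $P_\lambda$. Then $P_\lambda\ne P$, so $P_\lambda$ is completable. Lemmas 5 and 6 would show that $P$ is completable. ∎

**Corollary 8.** *Every active dimension of a clash-free certificate is full. Hence a clash-free certificate has at least four words, and a packing without full dimensions is completable.*

*Proof.* Apply Lemma 7 to $J=\{j\}$, once with each class. For the second sentence, single words are completable, so a clash-free certificate has at least two words and thus an active dimension. ∎

We now apply Hall's theorem, in the way it is used to prove that a minimal unsatisfiable formula has more clauses than variables [1].

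**Theorem 9.** *Every reduced $k$-certificate has dimension at most $\binom k2-1$.*

*Proof.* For a set $J$ of dimensions, let $E(J)$ be the set of pairs of words that are complementary in some dimension of $J$. Suppose that there are at least $\binom k2$ dimensions. Then there is an inclusion-minimal nonempty $J$ with $|E(J)|\le|J|$.

We claim that $|E(J)|=|J|$. If $|J|=1$, this holds because every dimension is active. Otherwise, minimality gives $|E(J)|\ge|E(J\setminus\{j\})|>|J|-1$ for any $j\in J$.

Thus $|E(I)|\ge|I|$ for all $I\subseteq J$. By Hall's theorem, there is a bijection from $J$ to $E(J)$ that assigns to each $j$ a pair complementary in dimension $j$. Let $\gamma_j$ be the class of that pair in dimension $j$. This choice contradicts Lemma 7. ∎

For small $k$ the dimension is determined exactly. The first statement below is the theorem of Marques in the language of packings, where his two configurations differ by a renaming of letters.

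**Corollary 10.** *A reduced $4$-certificate has dimension $3$, and is unique up to permuting dimensions and renaming letters. A reduced $5$-certificate has dimension $4$.*

*Proof.* Let $k=4$. By Corollary 8, the complementary pairs in each dimension form a perfect matching on the four words. Two dimensions cannot give the same matching: choosing the class of one pair in the first, and the class of the other pair in the second, would contradict Lemma 7. All six pairs are orthogonal, so each of the three matchings occurs exactly once.

Let $k=5$, and let $n$ be the dimension. Each dimension is full, so it has exactly three complementary pairs and is active on any four of the words. As there are ten pairs, $n\ge4$.

Suppose that $n\ge5$. Fix a dimension $j$ and a class $\Lambda$ in it. The hypothesis of Lemma 6 fails for some $P_\lambda$, which has at most four words. After deleting dimension $j$, these words cannot form a non-completable packing, since it would be a $4$-certificate with $n-1\ge4$ active dimensions. So two of them are complementary only in dimension $j$, and their class there is not $\Lambda$.

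Varying $j$ and $\Lambda$ gives $2n\ge10$ distinct pairs, each complementary in exactly one dimension. Hence all ten pairs have this property. Then $3n=10$, which is impossible. ∎

## 4 Encoding Constraints as Partial Outmaps

### 4.1 Tests

The words of a packing must be pairwise orthogonal, which makes it hard to impose several conditions independently. We show that conditions of the following kind can be combined freely.

**Definition 11 (Test).** A *test* is a pair $(X,Y)$ of disjoint, possibly empty, sets of words such that $X\cup Y$ is a packing. A tiling $T$ *passes* the test if no tile meets both a word of $X$ and a word of $Y$. It *separates* the test if it has a partition $T=U\sqcup V$ such that $U$ can be retiled to contain $X$ and $V$ can be retiled to contain $Y$.

**Lemma 12 (Combining Tests).** *Let $(X_t,Y_t)$, $t\in[q]$, be tests in dimension $n$. Put*
$$\xi_t=b^{t-1}a'a^{q-t},\qquad \eta_t=a^{t-1}b'b^{q-t},\qquad P=\bigcup_{t\in[q]}(X_t\xi_t\cup Y_t\eta_t).$$
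*Then $P$ is a packing in dimension $n+q$, and the following hold.*

1. *If $P$ is completable, some tiling passes all the tests.*
2. *If some tiling separates all the tests, $P$ is completable.*

*Proof.* For $s<t$, the pairs $\xi_s,\xi_t$ and $\eta_s,\eta_t$ are complementary in position $t$. The pairs $\xi_s,\eta_t$ and $\eta_s,\xi_t$ are complementary in position $s$. So $P$ is a packing.

For (1), slice a completion at the point $0^q$ of the last $q$ dimensions. A tile $\tau$ of the slice comes from a tile $\tau\sigma$ with $\sigma\in\{a,b\}^q$. This tile is not in $P$, so it is orthogonal to all words of $P$. If $\tau$ meets $x\in X_t$, then $\sigma$ is orthogonal to $\xi_t$, which forces $\sigma_t=a$. If $\tau$ meets $y\in Y_t$, we similarly get $\sigma_t=b$. Hence the slice passes every test.

For (2), let $T=U_t\sqcup V_t$ be the given partitions. For a tile $\tau\in T$ and each $t$, select $\xi_t$ if $\tau\in U_t$, and $\eta_t$ otherwise. The selected words form a packing in which each position contains only one of $a',b'$. By Corollary 8 it has a completion $S_\tau$.

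The product of $T$ with the $S_\tau$ contains the pairwise disjoint sets $U_t\xi_t$ and $V_t\eta_t$. Retile them to contain $X_t\xi_t$ and $Y_t\eta_t$, respectively. ∎

If words are deleted from the tests, part (2) applies to the corresponding subset of $P$. Next we give a condition under which passing implies separating. It uses the decomposable orientations of [12].

**Definition 13 (Decomposable Tiling).** A tiling is *decomposable* if it has dimension $0$, or if, after permuting dimensions, it equals $\ell T_1\cup\ell'T_2$ for a letter $\ell$ and decomposable tilings $T_1,T_2$.

Lattices are decomposable, and so is the product of a lattice with decomposable tilings.

For orthogonal words $x,y$, we write $(x,y)$ for the test $(\{x\},\{y\})$. The *slice of $T$ at $(x,y)$* is obtained by fixing the common point of $x_i$ and $y_i$ in each dimension $i$ where their classes differ.

**Lemma 14.** *If $T$ passes $(x,y)$ and its slice at $(x,y)$ is decomposable, then $T$ separates $(x,y)$.*

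*Proof.* We use induction on the number of dimensions in which the classes of $x$ and $y$ differ.

**Case 1:** There is no such dimension, so $T$ is decomposable.

Any set of at least two tiles then has a dimension in which exactly two letters occur, and these are complementary. Adding $x$ to the set cannot make this dimension full. By Corollary 8, the packing formed by $x$ and the tiles orthogonal to $x$ contains no certificate. It is therefore completable.

In other words, the tiles meeting $x$ can be retiled to contain $x$. The same holds for $y$. Since $T$ passes the test, we can take $U$ to be the set of tiles meeting $x$, and $V=T\setminus U$.

**Case 2:** After permuting dimensions and renaming letters, $x=a\bar x$ and $y=b\bar y$.

Write $T=aA\cup a'A^*\cup bB\cup b'B^*$. Its slices at the points $0,1,3$ of the first dimension are $A\sqcup B$, $A^*\sqcup B$ and $A\sqcup B^*$. Hence $A^*$ has the same union as $A$, and $B^*$ has the same union as $B$.

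The tiling $A\sqcup B$ satisfies the hypothesis for $(\bar x,\bar y)$. By induction, it has a partition $C\sqcup D$ such that $C$ can be retiled to contain $\bar x$ and $D$ to contain $\bar y$. Partition $T$ into
$$U=a(A\cap C)\cup b(B\cap C)\cup b'B^*,\qquad V=a(A\cap D)\cup b(B\cap D)\cup a'A^*.$$
In $U$, first replace $b'B^*$ by $b'B$. Then replace $b\tau,b'\tau$ by $a\tau,a'\tau$ for each $\tau\in B\cap C$. The result contains $aC$, which can be retiled to contain $x$. Symmetrically, $V$ can be retiled to contain $bD$, and then $y$. ∎

### 4.2 Systems of Boolean Functions

For $z\in\{0,1\}^N$, let $|z|$ be its number of ones.

**Definition 15 (System).** A *system* has unknown functions $f_1,\dots,f_r\colon\{0,1\}^N\to\{0,1\}$ and constraints of two kinds. In both, $F$ is a face of $\{0,1\}^N$.

- In a *clause constraint* $(F,C)$, $C$ is a nonempty disjunction of literals on distinct unknowns. It requires $f_1(z),\dots,f_r(z)$ to satisfy $C$ for all $z\in F$.
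- In a *balance constraint* $(F,D,L)$, $D$ is a nonempty set of free coordinates of $F$, and $L\subseteq[r]$. It requires
$$\sum_{z\in G}(-1)^{|z|}f_i(z)=0$$
for every $i\in L$ and every face $G\subseteq F$ whose set of free coordinates is $D$.

A solution is *strong* if, for every balance constraint $(F,D,L)$ and every $i\in L$, there is a $j\in D$ such that $f_i$, as a function on the whole cube, does not depend on $z_j$.

For a face $F$, let $\omega(F)$ be the word with $a$ in the coordinates fixed to $0$, $a'$ in those fixed to $1$, and $b$ in the free ones. In particular, $\omega(z)$ is the word of the lattice $\mathcal A^N$ that contains $z\in\{0,1\}^N\subseteq\mathbb Z_4^N$. It meets $\omega(F)$ exactly when $z\in F$.

**Lemma 16 (Encoding).** *From a system with $r$ unknowns and $q$ constraints, one can construct in polynomial time a packing $P$, consisting of $4r$ auxiliary words and two words per constraint, with the following properties.*

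1. *If $P$ is completable, the system has a solution.*
2. *If the system has a strong solution after deleting some (possibly no) constraints, then $P$ is completable after deleting their words.*
3. *The first $N$ dimensions correspond to $z_1,\dots,z_N$. Both words of a constraint on a face $F$ agree with $\omega(F)$ in the coordinates fixed by $F$.*

*Proof.* We define tests in the dimensions $z_1,\dots,z_N$, $c_1,\dots,c_r$, $d_1,\dots,d_r$ and $\mu$. Points are written as $(z,c,d,\mu)$.

To describe a test $(x,y)$, we prescribe one of three things in each dimension:

- a *letter*, which both words receive;
- a *point*, and the words receive the two letters containing it;
- a *class*, and the words receive its two letters.

In the last two cases the order is arbitrary. A tile meets both words exactly when it meets all prescribed letters, contains all prescribed points, and has none of the prescribed classes.

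We use the following tests. In every dimension not mentioned, the point $0$ is prescribed.

| Test | Dimensions $z$ | Other dimensions |
|---|---|---|
| $W_i$, $i\in[r]$ | letters $b^N$ | point $2$ in $c_i$; class $\mathcal B$ in $d_i$ |
| $W_i^*$, $i\in[r]$ | letters $b^N$ | point $1$ in $d_i$; class $\mathcal B$ in $\mu$ |
| $(F,C)$ | letters of $\omega(F)$ | in $c_i$, class $\mathcal B$ if $f_i\in C$ and class $\mathcal A$ if $\neg f_i\in C$ |
| $(F,D,L)$ | class $\mathcal B$ in $D$; letters of $\omega(F)$ elsewhere | letter $b$ in $d_i$ for $i\in L$; point $1$ in $\mu$ |

Each test prescribes at least one class, so its two words are orthogonal. Let $P$ be the packing of Lemma 12. Property (3) is immediate.

**Proof of (1).** By Lemma 12, some tiling passes all tests. Set $f_i(z)=1$ exactly when the line in direction $c_i$ through $(z,0,0,0)$ has class $\mathcal B$. The clause constraints hold, as one sees from the tile containing $(z,0,0,0)$.

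By $W_i$, the tile containing $(z,2e_i,0,0)$ has the letter $b$ in dimension $d_i$, so it also contains $(z,2e_i,e_i,0)$. Similarly, by $W_i^*$, the tile containing $(z,0,e_i,0)$ also contains $(z,0,e_i,1)$. Therefore the lines in direction $c_i$ through
$$(z,0,0,0),\qquad(z,0,e_i,0),\qquad(z,0,e_i,1)$$
have the same class. Hence $f_i(z)$ is determined by the tile containing $(z,0,e_i,1)$.

Now consider a balance constraint $(F,D,L)$, an index $i\in L$, and a face $G\subseteq F$ with free coordinates $D$. The tiles partition $G\times\{(0,e_i,1)\}$ into subfaces, and $f_i$ is constant on each of them. By the test, each tile involved has class $\mathcal B$ in some dimension of $D$. Its letter there is $b$, because $b'$ misses $\{0,1\}$. So every subface has positive dimension and contributes zero to the alternating sum.

**Proof of (2).** Let $f$ be the strong solution. We construct a tiling that separates all remaining tests.

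Write $\langle\ell\rangle_i=a^{i-1}\ell a^{r-i}$. For fixed $z$, define $\varphi\in\{a,b\}^r$ by putting $\varphi_i=b$ exactly when $f_i(z)=1$. Consider the following words in the dimensions $(c,d,\mu)$.

- The *main words* are $(\lambda,a^r,a)$, for $\lambda$ in the lattice containing $\varphi$. If $\lambda$ differs from $\varphi$ in exactly one position $i$, we take $(\lambda,\langle b\rangle_i,a)$ instead.
- The *ports* are $(a^r,\delta,a')$, for $\delta\in\mathcal A^r$. If $\delta=\langle a'\rangle_i$, we take $(\langle\varphi_i\rangle_i,\delta,b)$ instead, and call it *port $i$*.

These words form a packing. Two main words are orthogonal in $c$, and two ports are orthogonal in $d$. Port $i$ is complementary to each main word in dimension $d_i$, except for one main word, to which it is complementary in $c_i$. The other ports are complementary to all main words in $\mu$.

The letter $b'$ occurs in none of the dimensions $d_i,\mu$. By Corollary 8, these dimensions would be idle in any certificate inside the packing, so the certificate would contain at most one port. But then it would have at most three letters in each $c_i$, and no full dimension at all. Hence the packing has a completion $S_z$.

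Take the product of $\mathcal A^N$ with these completions, using $S_z$ over $\omega(z)$. For fixed $\delta$, the port with middle part $\delta$ is either independent of $z$ or, if it is port $i$, determined by $f_i(z)$. Let $\Lambda_\delta$ be the lattice with class $\mathcal B$ in the coordinates $z_j$ on which this port does not depend, and class $\mathcal A$ in the others. Retile the $2^N$ tiles coming from this port, using $\Lambda_\delta$ in place of $\mathcal A^N$. Do this for every $\delta$, and call the result $T$.

Only tiles contributing to the slice at a test can meet both of its words. We inspect these slices.

**Case 1:** The test is $W_i$. In $S_z$, the line in direction $d_i$ through $(2e_i,0,0)$ is covered by a main word with letter $b$ and by a word with letter $b'$. Neither is a port. So the slice is the lattice $\mathcal A^N\times\mathcal B$, and the test is passed.

**Case 2:** The test is $W_i^*$. In $S_z$, the line in direction $\mu$ through $(0,e_i,0)$ is covered by port $i$ and by a word with letter $b'$, which is not a port. So the slice is $\Lambda_\delta b\cup\mathcal A^Nb'$ with $\delta=\langle a'\rangle_i$, and the test is passed.

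**Case 3:** The test is $(F,C)$. The main words cover all points with $d=0$ and $\mu=0$. So the slice is a product of $\mathcal A^N$ with lattices. The lattice over $\omega(z)$ encodes the values at $z$ of the unknowns in $C$. If $\omega(z)$ meets $\omega(F)$, these values satisfy $C$, so the test is passed.

**Case 4:** The test is $(F,D,L)$. The ports cover all points with $c=0$ and $\mu=1$. So the slice is the product of the lattice $\mathcal A^L$, on the dimensions $d_i$ with $i\in L$, with the lattices $\Lambda_\delta$. Here $\delta$ has the letter $a$ outside $L$, so port $i$ occurs only for $i\in L$. As the solution is strong, each of these $\Lambda_\delta$ has class $\mathcal B$ in some dimension of $D$. The test is passed.

In all four cases the slice is decomposable. Lemmas 14 and 12 finish the proof. ∎

## 5 Lower Bounds for Certificates

### 5.1 Certificates of Large Dimension

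To match Theorem 9, we need an unsolvable system with $O(m)$ constraints in which $m^2$ coordinates matter. We use the fact that a function $\{0,1\}^m\to\{-1,0,1\}$ is determined by its alternating sum if this sum is $\pm2^m$. Doubling an alternating sum $m$ times can therefore carry a value from one vertex of an $m$-cube to the antipodal vertex. The same doubling constraints will serve $m$ different cubes.

Let $g(k)$ be the largest dimension of a reduced certificate with at most $k$ known vertices.

**Theorem 17.** *For every even $m\ge2$, there is a reduced certificate with at most $164m$ known vertices and dimension at least $m^2$. Hence $g(k)=\Theta(k^2)$.*

*Proof.* The coordinates of our system are $z=(M,\kappa)$, where $M\in\{0,1\}^{m\times m}$ and $\kappa\in\{0,1\}^m$. Let $Q_t$ be the set of matrices that vanish outside row $t$. Let $\rho_t\in Q_t$ be the matrix whose row $t$ consists of ones.

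We use functions $h_0,\dots,h_m,p_1,\dots,p_m$ with values in $\{-1,0,1\}$. Each is represented as the difference of two Boolean unknowns, called its *parts*. Thus $r=4m+2$. For $j,t\in[m]$, we impose the following conditions.

- **(A$_j$)** $p_j=2h_{j-1}-h_j$ everywhere.
- **(B$_j$)** $h_0=0$ wherever column $j$ of $M$ is zero.
- **(C$_t$)** $h_0\ne0$ wherever $M=\rho_t$.
- **(D$_t$)** The balance constraint on the face $M\in Q_t$, where $D$ is row $t$ and $L$ consists of the parts of $p_1,\dots,p_m$.
- **(E$_t$)** The balance constraint on the face $M=\rho_t$, where $D=\{\kappa_t\}$ and $L$ consists of the parts of $h_0$.
- **(F)** $h_m(0,0^m)=1$ and $h_m(0,1^m)=-1$.

Condition (A$_j$) involves six Boolean unknowns, so it takes at most $64$ clause constraints. Conditions (B$_j$) and (C$_t$) take two each, and (F) takes four. Hence $q\le70m+4$, and the packing $P$ of Lemma 16 has
$$4r+2q\le156m+16\le164m$$
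words.

*The system has no solution.* Suppose that it has one. Fix $t$ and $\kappa$, and write
$$\sigma(h)=\sum_{M\in Q_t}(-1)^{|M|}h(M,\kappa).$$
Every matrix of $Q_t$ other than $\rho_t$ has a zero column. Since $m$ is even, (B) and (C) give $\sigma(h_0)=h_0(\rho_t,\kappa)\in\{-1,1\}$. By (D$_t$) we have $\sigma(p_j)=0$, so (A$_j$) gives $\sigma(h_j)=2\sigma(h_{j-1})$. Therefore
$$\sigma(h_m)=2^mh_0(\rho_t,\kappa).$$
The left side is a sum of $2^m$ terms of absolute value at most $1$. All of them must equal $h_0(\rho_t,\kappa)$. The term $M=0$ gives
$$h_m(0,\kappa)=h_0(\rho_t,\kappa).$$
By (E$_t$), the right side does not depend on $\kappa_t$. This holds for all $t$, so $h_m(0,\kappa)$ is constant, contradicting (F).

*Deleting any one constraint (E$_t$) leaves a system with a strong solution.* Let $v_l$ be the largest entry in column $l$ of $M$, and define
$$h_j=(-1)^{\kappa_t}\prod_{l\le j}(2v_l-1)\prod_{l>j}v_l,\qquad
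p_j=(-1)^{\kappa_t}\prod_{l<j}(2v_l-1)\prod_{l>j}v_l.$$
Take their positive and negative parts as the Boolean unknowns.

Condition (A$_j$) follows from $2v_j-(2v_j-1)=1$. Conditions (B) and (C) follow from $h_0=(-1)^{\kappa_t}\prod_lv_l$, and (F) follows from $h_m(0,\kappa)=(-1)^{\kappa_t}$. The function $p_j$ depends on no entry of column $j$, and every row contains such an entry. This is what a strong solution requires for (D). Finally, $h_0$ does not depend on $\kappa_{t'}$ for $t'\ne t$, as required for (E$_{t'}$).

By Lemma 16(1), $P$ contains a certificate. By Lemma 16(2), this certificate contains a word of (E$_t$) for every $t$. By Lemma 16(3), that word has the letter $a'$ in row $t$ of $M$ and the letter $a$ in all other rows. As $m\ge2$, all $m^2$ dimensions of $M$ are active. Deleting the idle dimensions gives the required reduced certificate. The upper bound on $g(k)$ is Theorem 9. ∎

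### 5.2 Certificates with Many Vertices

The next construction passes the class of a line along a Hamiltonian path. Two tests suffice for the whole path.

**Theorem 18.** *For every $n\ge4$, the $n$-cube has a certificate with at least $2^{n-2}$ known vertices.*

*Proof.* Let $m=n-3$ and $H=2^m$. Let $z^1,\dots,z^H$ be a Hamiltonian path of $\{0,1\}^m$. Put $F_0=\{z^1\}$, $F_H=\{z^H\}$, and $F_t=\{z^t,z^{t+1}\}$ for $0<t<H$.

Let $(\alpha_t,\beta_t)$ be $(a,b)$ for odd $t$ and $(a',b')$ for even $t$. For an edge $F$, let $\omega^*(F)$ be $\omega(F)$ with its letter $b$ replaced by $b'$. Define words of length $m+1$ by
$$x_t=\omega(F_t)\alpha_t,\qquad y_t=\omega^*(F_t)\beta_t\qquad(0<t<H),$$
$$x_0=\omega(z^1)a',\qquad y_0=\omega(z^1)a,\qquad x_H=\omega(z^H)b,\qquad y_H=\omega(z^H)b'.$$
The words $x_t,y_t$ are orthogonal and lie in the *block* $R_t=\bigcup_{z\in F_t}\omega(z)\times\mathbb Z_4$. The blocks with $t$ of a given parity partition $\mathbb Z_4^{m+1}$. So each parity gives a test, with the $x_t$ on one side and the $y_t$ on the other. Let $P$ be the packing in dimension $m+3=n$ obtained from these two tests by Lemma 12.

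*The packing $P$ is not completable.* Otherwise some tiling passes both tests. Let $\ell_t$ be the line $\{z^t\}\times\mathbb Z_4$. The pair $x_0,y_0$ forces $\ell_1$ to have class $\mathcal A$, and the pair $x_H,y_H$ forces $\ell_H$ to have class $\mathcal B$.

For $0<t<H$, let $p$ be the common point of $\alpha_t$ and $\beta_t$. The tile containing $(z^t,p)$ has the letter $b$ in the direction of $F_t$, since otherwise it would meet both $x_t$ and $y_t$. It therefore meets both $\ell_t$ and $\ell_{t+1}$. So all the lines have the same class, a contradiction.

*Deleting words makes $P$ completable.* Fix $u\in\{0,\dots,H\}$. Delete one of $x_u,y_u$ if $0<u<H$, and both otherwise. We construct a tiling that separates both resulting tests.

Start with the product tiling that uses $\mathcal A$ over $\omega(z^t)$ for $t\le u$, and $\mathcal B$ for $t>u$. For $0<t<u$, replace the tiles
$$\omega(z^t)\alpha_t,\ \omega(z^{t+1})\alpha_t\qquad\text{by}\qquad\omega(F_t)\alpha_t,\ \omega^*(F_t)\alpha_t.$$
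For $u<t<H$, do the same with $\beta_t$. The letters alternate, so no tile is used twice. The resulting tiling $T$ contains $x_t$ for all $t<u$, and $y_t$ for all $t>u$.

Fix a parity, and consider only indices $t$ of that parity. Let $U$ consist of the $x_t$ with $t<u$, together with all tiles whose last letter is in $\mathcal B$ other than the $y_t$ with $t>u$. Let $V=T\setminus U$. If $0<u<H$ and $u$ has the fixed parity, we make one adjustment. If $x_u$ was kept, move the tile $\omega(z^u)\alpha_u$ to $U$. If $y_u$ was kept, move the tile $\omega(z^{u+1})\beta_u$ to $V$.

The blocks that contain words of the test are now divided as follows.

- For $t<u$, the part of $R_t$ covered by $U$ is $x_t$.
- For $t>u$, the part of $R_t$ covered by $V$ is $y_t$.
- If $t=u$ and $x_u$ was kept, the part covered by $V$ is the word $\omega(z^u)\alpha_u'$, which is orthogonal to $x_u$.
- If $t=u$ and $y_u$ was kept, the part covered by $U$ is the word $\omega(z^{u+1})\beta_u'$, which is orthogonal to $y_u$.

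Apart from fixed letters, a block is a copy of $\mathbb Z_4$ or $\mathbb Z_4^2$, and two orthogonal words are completable by Corollary 8. So in each case the rest of the block can be partitioned into words, one of which is the word required on that side. Hence $T$ separates both tests, and Lemma 12 completes the remaining subset of $P$.

A certificate in $P$ must therefore contain the words coming from both $x_u$ and $y_u$ for $0<u<H$, and from at least one of them for $u=0$ and for $u=H$. It has at least $2H=2^{n-2}$ words. ∎

## 6 Complexity of Completability

The problem USO-Completability asks whether a given partial outmap is completable. In [9] the partial outmap is given by a circuit. We also consider the *list version*, whose input is the list of known vertices with their outmaps.

Marques showed that $4$-certificates are efficiently verifiable. The same is true for every fixed size.

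**Corollary 19.** *For fixed $k$, one can decide in time $O(n)$ whether a list of $k$ known vertices of the $n$-cube is completable, and whether it is a certificate.*

*Proof.* First check for clashes. If there is none, consider every subset of the known vertices that has fewer than $\binom k2$ active dimensions. Delete its idle dimensions and decide its completability by exhaustive search, in time depending only on $k$. By Lemma 5 and Theorem 9, every certificate contained in the input is among these subsets. To check minimality, repeat the procedure with each vertex deleted. ∎

For unbounded $k$, we reduce from *dependency quantified Boolean formulas* (DQBF). An instance consists of a CNF formula $\psi(z_1,\dots,z_N,f_1,\dots,f_r)$ and sets $Z_1,\dots,Z_r\subseteq[N]$. It is true if there are Boolean functions $f_i$, each depending only on the coordinates in $Z_i$, such that $\psi(z,f_1(z),\dots,f_r(z))$ holds for all $z$.

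**Theorem 20 ([10]).** *Deciding whether a DQBF is true is NEXP-complete.*

Requiring $\psi$ to be in CNF loses no generality, since one can add an unknown with $Z_i=[N]$ for each subformula.

**Theorem 21.** *USO-Completability is NEXP-complete, both in the list version and in the circuit version. This holds even for clash-free inputs.*

*Proof.* For membership, guess the whole outmap, and check in exponential time that it extends the input and has no clash.

For hardness, take a DQBF and discard its tautological clauses. If a remaining clause contains no $f_i$, the formula is false, and we output a fixed $4$-certificate. Otherwise, turn each clause into a clause constraint $(F,C)$, where $F$ is the face on which all its $z$-literals are false and $C$ consists of its other literals. For each $i$ and each $j\notin Z_i$, add the balance constraint $(\{0,1\}^N,\{j\},\{i\})$. It says exactly that $f_i$ does not depend on $z_j$.

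This system has a solution if and only if the DQBF is true, and all its solutions are strong. So the packing of Lemma 16 is completable if and only if the DQBF is true. The packing is constructed as a list in polynomial time, and a list can be converted to a circuit in polynomial time. ∎

A clash-free list prescribes consistent directions for the edges at its known vertices. Hence the edge variant, shown to be PSPACE-hard in [5], is NEXP-complete as well.

**Corollary 22.** *Neither version of USO-Completability is in coNP. Moreover, recognizing certificates of unbounded size, given as lists, is not in NP.*

*Proof.* If either version were in coNP, then $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}$, so these three classes would coincide. Since EXP is closed under complementation, we would get $\mathrm{NEXP}=\mathrm{NP}$. This contradicts the nondeterministic time hierarchy theorem.

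If certificates could be recognized in NP, then guessing a certificate inside the input would put the list version in coNP. ∎

## 7 Future Work

We have determined the largest dimension of a reduced certificate with at most $k$ vertices, and the largest size of a certificate in the $n$-cube, up to constant factors. The constants remain open, and we have not tried to optimize the one in Theorem 17. We know that $g(k)=k-1$ for $k=4$ and $k=5$, and that this fails for large $k$. It would be interesting to find the first $k$ for which it fails.

Our results do not decide whether the non-promise problem needs more deterministic queries than the promise problem. The reductions of Section 6 concern running time, whereas a query algorithm may test completability at no cost. As suggested in [9], a natural next step is to determine how many further evaluations are needed to find a clash once a certificate has been seen.
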